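# The Price of FIFO Dispatching under Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Same-day delivery systems often dispatch orders first-in, first-out (FIFO), although this can double the makespan when an adversary sequences the orders. We ask what FIFO costs when orders are random. One vehicle serves batches with a monotone subadditive dispatch time, orders arrive until a known cutoff, and the day ends no earlier than that cutoff. For arbitrary release times and exchangeable orders, we determine exactly what finishing time can be promised with high probability, given only that a clairvoyant dispatcher finishes by time $z$ with high probability. A fixed FIFO timetable attains it, and in the worst case no online policy does better, even if it knows the distribution. For stationary arrivals, an online FIFO policy with two dispatches has expected makespan at most $3/2$ times the expected optimum. This factor is best possible for online policies, and it is best possible for FIFO solutions even with submodular dispatch times. Finally, with submodular times, constant-rate Poisson arrivals and vanishingly small orders, a non-FIFO online policy can promise $(1.49+o(1))z$.

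## 1 Introduction

A same-day delivery (SDD) provider must quote a delivery deadline before it knows where the day's orders will go. Tactical planning models handle this by describing a batch only through its size. The resulting plans are FIFO: they cut the order stream into consecutive batches. A dispatcher who looks at the orders could instead serve some early and hold others for a later route. It is natural to ask how much the provider loses by giving up that freedom.

Erazo and Toriello (2022) offer three views of this question in their study of submodular dispatching. When dispatch time depends only on batch size, FIFO is optimal. For general submodular dispatch times, the best FIFO solution can take twice as long as the optimum. In warehouse experiments with Poisson release times and random locations, its average gaps lie between 3% and 23%. Their factor-2 example relies on a carefully chosen sequence of locations, whereas the tactical model and the experiments both draw locations at random.

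We study the question this leaves: *how bad can FIFO be if the dispatch time function is arbitrary but the orders are random, and can a dispatcher who does not see the future do better?* We assume throughout that the order cutoff $T$ is known and that the makespan is at least $T$. Our contributions are the following.

1. Fix release times $r$ and a target $z>T$. We define a number $\Phi_r(z)$, computable in quadratic time. If orders are exchangeable and the clairvoyant optimum is at most $z$ with high probability, a fixed FIFO timetable finishes by $\Phi_r(z)$ with high probability. Our main theorem shows that, for every $r$ and $z$, no online policy and no FIFO solution can guarantee less over all monotone subadditive dispatch times.

2. We evaluate the worst ratio $\Phi_r(z)/z$ for a steady stream preceded by an overnight backlog of $\beta<1$ times its volume. As the stream becomes continuous, the ratio tends to $6/(4-\beta)$, which runs from $3/2$ to $2$.

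3. For stationary arrivals, and for Poisson arrivals with non-decreasing or symmetric rates, we give a two-dispatch online FIFO policy whose expected makespan is at most $3/2$ times the expected optimum. It needs no knowledge of the distribution, and no online policy has a better factor for subadditive dispatch times.

4. Under constant-rate Poisson arrivals, submodularity does not improve the factor for FIFO. It does help other policies: if single orders are small, a non-FIFO online policy lowers the high-probability guarantee from $1.5z$ to $(1.49+o(1))z$.

Section 2 reviews related work and Section 3 sets up the model. Sections 4, 5 and 6 treat arbitrary arrival profiles, stationary arrivals and submodular dispatch times, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Literature Review

### 2.1 Dispatching and Same-Day Delivery

The closest work is Erazo and Toriello (2022), from which we take the model, the notion of a FIFO solution and a dynamic program. Its journal version (Erazo and Toriello, 2025) covers subadditive dispatch times. It reports a ratio of $3/2$ with two dispatches, and $4/3$ with three under an additional assumption. Those constructions are offline and round an optimal solution of a linear relaxation; we do not use them.

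Stroh et al. (2022) design SDD systems with deterministic arrivals and size-based dispatch times. They time dispatches so that vehicles return exactly at the end of the day. Our policy in Section 5 applies the same timing idea to the cutoff. When dispatch times are tour lengths, the offline problem is the traveling salesman problem with release dates of Archetti et al. (2018).

### 2.2 Online Scheduling

Shmoys et al. (1995) show that repeatedly processing all waiting jobs loses a factor of at most 2 in makespan. Our Lemma 1 is the lower bound behind their argument. For one uncapacitated parallel-batch machine, the best deterministic ratio is the golden ratio (Zhang et al., 2001), and it rises to 2 with incompatible job families (Nong et al., 2008). These results concern adversarial arrivals and no known cutoff.

Two recent papers study related models with other objectives. Christou et al. (2026) compare online and clairvoyant batching under Poisson arrivals, for total flow time and constant batch duration. Lu et al. (2026) obtain optimal adversarial ratios for subadditive batch costs plus delay, with instantaneous service. We are not aware of earlier tight makespan bounds for random orders with general dispatch times.

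## 3 Model Formulation and Preliminaries

Each order has a release time in $[0,T]$ and a *type*, such as a location. We write $N$ for the finite set of orders and $N[s,t]$ for those released in $[s,t]$, with similar notation for other intervals. The dispatch time $f(S)$ depends on the multiset of types in $S$, and $f(\emptyset)=0$. We always assume that $f$ is

1. Monotone: $f(S)\le f(S')$ for $S\subseteq S'$.
2. Subadditive: $f(S\cup S')\le f(S)+f(S')$.

This includes optimal tour lengths in any metric. Write $f(S\mid X)=f(S\cup X)-f(X)$. The function is *submodular* if $f(S\mid X)$ is non-increasing in $X$.

A solution partitions $N$ into batches that one vehicle serves without overlap, each after all its orders are released. Its *makespan* is the later of $T$ and the vehicle's last return. This is the usual makespan whenever some order is released at $T$. The optimal makespan $z^*$ is a random variable, the value achieved by a clairvoyant dispatcher.

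A solution is *FIFO* if it serves consecutive blocks of the arrival sequence in order. Orders with equal release times are ranked in the order in which they are drawn. An *online policy* sees each order at its release time. It may know $f$, $T$ and the distribution of the orders, and it may use randomization and unlimited computation.

We use two main arrival models.

- **Waves.** A *profile* is a vector $r$ with $0\le r_1\le\dots\le r_n=T$. Wave $j$ is a random collection of orders released at $r_j$, and the $n$ waves are exchangeable. A wave may be a single order, so this covers i.i.d. orders and a fixed set of orders in random sequence.
- **Poisson arrivals.** Release times form a Poisson process on $[0,T]$, and types are i.i.d. and independent of release times.

**Lemma 1.** *For every $t\in[0,T]$, $z^*\ge t+f(N[t,T])$.*

*Proof.* The batches that meet $N[t,T]$ leave at time $t$ or later. By monotonicity and subadditivity, their total duration is at least $f(N[t,T])$. If there are no such batches, use $z^*\ge T$. $\square$

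## 4 FIFO Timetables for Arbitrary Arrival Profiles

Suppose a clairvoyant dispatcher could promise to finish by time $z>T$. We determine what an online dispatcher can then promise.

### 4.1 The Timetable

Define the non-decreasing function
$$g(s)=z-r_{n-s+1},\qquad s=1,\dots,n,$$
which is the time available to the clairvoyant dispatcher for the last $s$ waves. A *timetable* is a sequence $0=p_0<p_1<\dots<p_d=n$. Its $i$-th batch consists of waves $p_{i-1}+1,\dots,p_i$, and leaves as soon as wave $p_i$ has arrived and the vehicle is free. Let
$$\Phi_r(z)=\min_{d,\,p}\ \max_{1\le i\le d}\Big\{r_{p_i}+\sum_{j=i}^{d}g(p_j-p_{j-1})\Big\}. \tag{1}$$

This is the best FIFO makespan when any $s$ consecutive waves take time $g(s)$. The FIFO recursion of Erazo and Toriello (2022, Proposition 7), which does not use submodularity, computes it in $O(n^2)$ time. A single batch gives $\Phi_r(z)\le T+z$. Since $g\ge z-T$, an optimal timetable has $d\le (z+T)/(z-T)$ batches.

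**Proposition 2.** *Suppose the waves are exchangeable and $\Pr(z^*>z)\le\delta$. A timetable attaining (1) with $d$ batches has makespan at most $\Phi_r(z)$ with probability at least $1-d\delta$.*

*Proof.* If $z^*\le z$, Lemma 1 shows that the last $s$ waves have dispatch time at most $g(s)$. By exchangeability, any fixed $s$ waves exceed this bound with probability at most $\delta$. Apply a union bound over the $d$ batches. $\square$

### 4.2 Optimality of the Timetable

The timetable ignores $f$, the distribution and the realized orders. In the worst case, none of this information helps.

**Theorem 3.** *Fix a profile $r$, a target $z>T$, and $\epsilon,\delta\in(0,1)$. There exist an integer $m$, a distribution on finitely many types, and a monotone subadditive $f\le z$ that is at most $\epsilon$ on single orders, with the following properties. If each wave consists of $m$ i.i.d. orders, or of an independent Poisson number with mean $m$, then*

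1. *$z^*\le z$ with probability at least $1-\delta$;*
2. *each online policy has makespan at least $\Phi_r(z)$ with probability at least $1-\delta$;*
3. *with probability at least $1-\delta$, every FIFO solution has makespan at least $\Phi_r(z)$.*

The proof is in Appendix A.1, and the idea is as follows. We provide one kind of trip for each gap between release times, and one class of orders for each way of assigning waves to later trips. Running all the trips in sequence then finishes at $z$. Any other combination of trips has a class that it serves poorly, which makes $s$ typical waves as expensive as (1) assumes.

To prevent an online policy from running the same sequence, we require each trip to name the orders it may carry. Trips work well together only if they use the same list, and the right list depends on the future. We repeat this device on enough levels that any policy fails on one of them.

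### 4.3 An Overnight Backlog

By Proposition 2 and Theorem 3, the worst-case factor by which a high-probability promise must be extended is
$$\rho(r)=\sup_{z>T}\ \Phi_r(z)/z .$$
We evaluate it when some orders are already waiting at the start of the day.

**Proposition 4.** *Let $T=1$ and $0\le\beta<1$. Let $r^n$ have $\lceil\beta n\rceil$ waves at time $0$ and one wave at each of $1/n,2/n,\dots,1$. Then $\rho(r^n)\to 6/(4-\beta)$ as $n\to\infty$.*

The proof is in Appendix A.2. Letting $\beta\to1$ shows that i.i.d. orders alone do not improve on the factor 2, even for randomized policies. Any improvement must come from the arrival profile.

## 5 Stationary Arrivals

### 5.1 A Two-Dispatch Policy

We now bound expected makespans, and drop the need to know $z$. The orders may have any joint distribution, provided the start of the day is stochastically no heavier than the end:
$$\Pr\big(f(N[0,t])\ge y\big)\le \Pr\big(f(N[T-t,T])\ge y\big),\qquad t\in[0,T],\ y\ge0. \tag{2}$$

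Condition (2) holds for every stationary order stream, however its times and types are correlated. By monotonicity of $f$, it also holds for exchangeable waves with $r_j+r_{n+1-j}\ge T$ for all $j$. For the same reason, it holds for Poisson arrivals whose rate is non-decreasing or symmetric about $T/2$. Five of the seven rate patterns in Erazo and Toriello (2022, Section 6.1) have one of these shapes.

**Algorithm 1** (two-dispatch FIFO policy)

1. Wait until $\tau=\min\{t\ge0: t+f(N[0,t])\ge T\}$.
2. At time $\tau$, dispatch the orders released strictly before $\tau$.
3. At time $T$, dispatch the remaining orders.

**Theorem 5.** *Under (2), the expected makespan of Algorithm 1 is at most $\frac32\,\mathbb E z^*$.*

*Proof.* The function $t+f(N[0,t])$ is increasing and right-continuous, so $\tau\le T$ exists and is recognized when it occurs. Taking a left limit gives $\tau+f(N[0,\tau))\le T$, so the vehicle is back by the cutoff. By Lemma 1, the makespan is
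$$T+f(N[\tau,T])\le z^*+(T-\tau).$$
For $0<y\le T$, the definition of $\tau$, condition (2) and Lemma 1 give
$$\Pr(T-\tau\ge y)=\Pr\big(f(N[0,T-y])\ge y\big)\le\Pr\big(f(N[y,T])\ge y\big)\le\Pr(z^*\ge 2y).$$
Integrating over $y$ yields $\mathbb E(T-\tau)\le \mathbb E z^*/2$. $\square$

The proof uses only monotonicity and the inequality of Lemma 1. Both hold when $f(S)$ is the optimal makespan of jobs $S$, without release times, on parallel machines or in a shop. Under (2) and with a known cutoff, the factor 2 of Shmoys et al. (1995) therefore drops to $3/2$ in expectation in those settings as well.

### 5.2 Tightness

**Corollary 6.** *Let $\lambda$ be a positive integrable function on $[0,T]$, and let $\epsilon\in(0,1)$. There are Poisson arrivals with rate proportional to $\lambda$, and a monotone subadditive $f\le 2T$ that is at most $\epsilon$ on single orders, such that $\Pr(z^*\le 2T)\ge1-\epsilon$, while each online policy and the best FIFO solution have makespan at least $(3-\epsilon)T$ with probability at least $1-\epsilon$.*

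*Proof.* Choose $0=r_0<r_1<\dots<r_n=T$ so that the cells $(r_{j-1},r_j]$ have equal $\lambda$-mass. For large $n$, the longest cell has length $\Delta\le\epsilon T/2$. Take $z=2T$, so that $g\ge T$. In (1), one batch gives $3T-r_1$. Two batches with a cut at $p$ give at least $r_p+T+(2T-r_{p+1})$. Three or more give at least $3T$. Hence $\Phi_r(2T)\ge3T-\Delta$.

Apply Theorem 3 with $\delta=\epsilon$, and scale $\lambda$ so that each cell receives $m$ orders on average. Rounding release times up to the ends of their cells produces the wave instance, and cannot decrease $z^*$. Conversely, a solution for the true release times becomes feasible for the waves when delayed by $\Delta$. The same holds for an online policy, since a wave policy can sample the release times within each cell itself. The makespan is therefore at least $3T-2\Delta$ with probability at least $1-\epsilon$. $\square$

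In this instance $z^*\le3T$ always, so the ratio of expectations approaches at least $3/2$. Thus Algorithm 1 has the best possible factor for every positive rate shape that is non-decreasing or symmetric.

## 6 Submodular Dispatch Times

The function in Theorem 3 is subadditive but need not be submodular. For FIFO solutions under a constant rate, the distinction does not matter.

**Proposition 7.** *There are submodular instances with $T=1$, constant-rate Poisson arrivals and arbitrarily small single-order dispatch times in which, both in expectation and with probability $1-o(1)$, $z^*\le 2+o(1)$ and the best FIFO makespan is at least $3-o(1)$.*

*Proof.* Let the rate be $\lambda$. Each order is *special* with probability $\lambda^{-1/2}$, in which case it belongs to one of $Q$ families, chosen uniformly. Use the family setup function
$$f(S)=|S|/\lambda+(\text{number of families that meet } S)/Q .$$
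A single order takes at most $1/\lambda+1/Q$. Fix $Q$ and a small $\gamma>0$, and let $\lambda\to\infty$. With probability $1-o(1)$, the following all hold:

- Uniformly over intervals, an interval of length $x$ contains $\lambda x+o(\lambda)$ orders.
- There are $o(\lambda)$ special orders.
- Every open interval of length $\gamma$ contains orders of all $Q$ families.

Serving ordinary orders individually and all special orders at the end gives $z^*\le2+o(1)$. This also holds in expectation, because $z^*\le 2+|N|/\lambda$ always.

Consider a FIFO solution with makespan at most 3. At most $3Q$ of its batches contain a special order. The *span* of such a batch is the interval from its first release time to its last, and the batch is *long* if its span has length above $\gamma$. The spans leave at most $3Q+1$ gaps, each of length at most $\gamma$. Hence the long spans have total length at least $x=1-(6Q+1)\gamma$.

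Each long batch pays every setup. If there are two or more, the total dispatch time is at least $3-o(1)$. If there is one, it leaves no earlier than $x$ and lasts at least $1+x-o(1)$. Now let $\gamma\to0$. $\square$

For online policies, on the other hand, submodularity changes the answer.

**Theorem 8.** *For every $\xi>0$ there is an $\epsilon>0$ with the following property. Suppose arrivals are Poisson with constant rate, $f$ is submodular, single orders have dispatch time at most $\epsilon z$, and $\Pr(z^*>z)\le\epsilon$. Then some online policy that knows the distribution has makespan at most $(1.49+\xi)z$ with probability at least $1-\xi$.*

The proof is in Appendix B. The policy places the orders it has seen near the end of a simulated day, and serves those that a clairvoyant dispatcher would serve promptly on that day. Submodularity transfers the benefit of this choice from the simulated future to the real one. By Corollary 6, the theorem fails for subadditive functions. We have not optimized the constant, and we do not claim that the policy runs in polynomial time.

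## 7 Conclusions

For exchangeable orders and subadditive dispatch times, a FIFO timetable based only on order counts gives the best possible worst-case delivery promise. For stationary arrivals, two dispatches give the optimal factor $3/2$ in expectation. This supports planning by batch size even when actual dispatch times depend strongly on locations.

The instances in Theorem 3 have extremely large order volumes, and better guarantees may hold at moderate volumes. The best online factor for submodular dispatch times remains open. So does the exact ratio of expectations for general profiles that violate (2), where our exact result concerns high-probability guarantees only.

## A Proofs from Section 4

### A.1 Optimality of the Timetable

Write $[n]=\{1,\dots,n\}$, $\Phi=\Phi_r(z)$ and $\eta=1/(3n)$. Set $r_{n+1}=z$, $c_k=r_{k+1}-r_k$, and $K=\{k\in[n]:c_k>0\}$. Then $n\in K$, and
$$g(s)=\sum_{k\in K,\ k>n-s}c_k. \tag{3}$$
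A *plan* is a map $\varphi:[n]\to K$ with $\varphi(j)\ge j$ for all $j$. Let $q_k(\varphi)=|\varphi^{-1}(k)|$.

The first lemma finds a plan that a given combination of trips serves poorly.

**Lemma 9.** *For any non-negative integers $(\mu_k)_{k\in K}$, there are a plan $\varphi$ and a possibly empty list $s_1,\dots,s_b\in[n]$ such that*
$$\sum_{k}\mu_kq_k(\varphi)=\sum_i s_i\qquad\text{and}\qquad\sum_i g(s_i)\le\sum_k\mu_kc_k .$$

*Proof.* Let $\nu_j=\min\{\mu_k:k\in K,\ k\ge j\}$, and let $\varphi(j)$ attain this minimum. Put $b=\nu_n$ and $s_i=|\{j:\nu_j\ge i\}|$. Both sides of the first equation equal $\sum_j\nu_j$. Since $\nu$ is non-decreasing, $\{j:\nu_j\ge i\}$ consists of the last $s_i$ indices. By (3), $\sum_ig(s_i)=\sum_k\nu_kc_k\le\sum_k\mu_kc_k$. $\square$

The second lemma shows that small errors in the counts cannot improve on (1).

**Lemma 10.** *Let $M>0$, and suppose each wave has at least $(1-\eta)M$ marked orders. The vehicle makes runs $1,\dots,b$ in this order, without overlap. Run $i$ has a size $s_i\in[n]$, lasts at least $g(s_i)$, and carries at most $(1+\eta)Ms_i$ marked orders, all released by its departure. If at most $\eta M$ marked orders are not carried, then the last run ends no earlier than $\Phi$.*

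*Proof.* Set $p_b=n$ and $p_{i-1}=\max\{0,p_i-s_i\}$. Suppose $p_i>0$. The runs after $i$ then have total size $a=n-p_i\le n-1$. Among the $a+1$ waves $p_i,\dots,n$, the number of marked orders carried by runs $1,\dots,i$ is at least
$$(a+1)(1-\eta)M-\eta M-a(1+\eta)M\ \ge\ (1-2n\eta)M\ >\ 0 .$$
Hence $i\ge1$, and run $i$ leaves no earlier than $r_{p_i}$.

It follows that $p_0=0$, so the distinct values among the $p_i$ form a timetable. Whenever $p_i>0$, the last run ends no earlier than $r_{p_i}+\sum_{j\ge i}g(s_j)$. Since $s_j\ge p_j-p_{j-1}$ and $g$ is non-decreasing, the claim follows from (1). $\square$

*Proof of Theorem 3.* Fix an integer $B\ge 2z/\min\{\epsilon,\min_{k\in K}c_k\}$.

**Types.** A type consists of a *level* $\ell\in[B]$, a *class* and a *label*. Let $H_0$ contain only the empty sequence. For $\ell=1,\dots,B$, define the following in turn.

- The set $\mathcal C_\ell$ of level-$\ell$ classes consists of all maps from $H_{\ell-1}$ to plans.
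- The integer $M_\ell$ is a multiple of $3n$ with $M_\ell\ge128\,nB^2|\mathcal C_\ell|^2/(\eta^2\delta)$. Put $n_\ell=2n|\mathcal C_\ell|M_\ell$.
- The level-$\ell$ labels are $1,\dots,U_\ell$, where $U_\ell\ge2B^2n_\ell^2/\delta$.
- The set $H_\ell$ consists of all $(h_1,\dots,h_\ell)$ such that $(h_1,\dots,h_{\ell-1})\in H_{\ell-1}$ and $h_\ell$ is a set of at most $n_\ell$ level-$\ell$ labels.

Using one class for every choice function follows the idea of partition systems in set cover lower bounds; see Feige (1998).

Let $m=\sum_\ell|\mathcal C_\ell|M_\ell$. A random order belongs to each class of level $\ell$ with probability $M_\ell/m$, and has a uniformly random label of that level.

**Dispatch times.** Call $h\in H_B$ a *key*, and write $h_{<\ell}=(h_1,\dots,h_{\ell-1})$. There are three kinds of *trips*.

- A *keyed trip* $(k,h)$, with $k\in K$ and $h$ a key, lasts $c_k$. It may carry a level-$\ell$ order only if the order's label is in $h_\ell$. For each $\ell$ and $\kappa\in\mathcal C_\ell$, it may carry at most $(1+\eta)M_\ell\,q_k(\kappa(h_{<\ell}))$ orders of class $\kappa$.
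- A *single trip* lasts $\epsilon$ and may carry any one order.
- A *universal trip* lasts $z$ and may carry anything.

Let $f(S)$ be the least total duration of a collection of trips, with repetition allowed, among which $S$ can be divided. Then $f$ is monotone and subadditive, $f\le z$, and single orders take at most $\epsilon$.

Fix one optimal division for each multiset of types, and regard every dispatch as its trips performed back to back. Since $\Phi<2z$, a solution with makespan below $\Phi$ has at most $B$ trips.

**Typical counts.** Let $E_1$ be the event that, for every $\ell$, every wave has between $(1-\eta)M_\ell$ and $(1+\eta)M_\ell$ orders of each level-$\ell$ class. Each such count has mean $M_\ell$ and variance at most $M_\ell$. By Chebyshev's inequality, $E_1$ fails with probability at most $\sum_\ell n|\mathcal C_\ell|/(\eta^2M_\ell)\le\delta/4$.

**Part 1.** On $E_1$ there are at most $n_\ell$ orders of level $\ell$. Let $h_\ell$ be the set of their labels; this defines a key $h$. Assign each order of wave $j$ and class $\kappa\in\mathcal C_\ell$ to batch $\varphi(j)$, where $\varphi=\kappa(h_{<\ell})$. Batch $k$ fits in the trip $(k,h)$ and is released by $r_k$. It can therefore be served within $[r_k,r_{k+1}]$, and $z^*\le z$.

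**Part 2.** Fix an online policy. Say that a keyed trip *guesses* if, for some $\ell$, its set $h_\ell$ contains the label of a level-$\ell$ order released after the departure of the dispatch containing the trip.

The key is determined at that departure, and later waves are independent of everything observed by then. They contain at most $n_\ell$ level-$\ell$ orders in expectation, and each has its label in $h_\ell$ with probability at most $n_\ell/U_\ell$. Let $E_2$ be the event that none of the policy's first $B$ trips guesses. Then $E_2$ fails with probability at most $B\sum_\ell n_\ell^2/U_\ell\le\delta/2$.

Suppose that $E_1$ and $E_2$ hold and that the makespan is $C<\Phi$. For $j=0,\dots,B$, partition the keyed trips according to $(h_1,\dots,h_j)$. These are $B+1$ successively finer partitions of at most $B$ trips, so two consecutive ones coincide. Hence there is a level $\ell$ such that trips with the same $h_{<\ell}$ also have the same $h_\ell$. Call the parts of this partition *groups*.

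Apply Lemma 9 to each group $\Gamma$, with $\mu_k$ the number of its trips of index $k$. This gives a plan $\varphi_\Gamma$ and sizes $s^\Gamma_i$. Different groups have different prefixes $h_{<\ell}$, so some class $\kappa\in\mathcal C_\ell$ maps the prefix of every group $\Gamma$ to $\varphi_\Gamma$. Mark the orders of class $\kappa$. Each group $\Gamma$ has three properties.

- It carries at most $(1+\eta)M_\ell\sum_is_i^\Gamma$ marked orders.
- Its total duration is at least $\sum_ig(s_i^\Gamma)$.
- Its marked orders are all released by the start of its first trip. Indeed, their labels lie in the group's common set $h_\ell$, and that first trip does not guess.

Treat each universal trip as a further group with the single size $n$. It has the same three properties, by $E_1$ and $g(n)\le z$. Discard the single trips, which carry at most $B\le\eta M_\ell$ marked orders.

Now sequence the groups by the start of their first trips, and perform them contiguously so that the last one ends at $C$. No group starts earlier than its first trip originally did, because this group and all later ones were originally performed between that time and $C$. Finally, replace each group by runs of sizes $s_i^\Gamma$ and divide its marked orders among them. Lemma 10 gives $C\ge\Phi$, a contradiction.

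**Part 3.** Since $H_0$ has one element, the level-1 classes are simply the plans. Let $E_3$ be the event that, in every block of consecutive orders, the counts of any two level-1 classes differ by at most $\eta M_1/(2B)$.

Along the order sequence, the difference between two such counts is a mean-zero random walk with final variance $2nM_1$. We apply Kolmogorov's inequality, conditioning on the number of orders in the Poisson case. The walk exceeds $\eta M_1/(4B)$ in absolute value with probability at most $32nB^2/(\eta^2M_1)$. Thus $E_3$ fails with probability at most $\delta/4$.

Suppose that $E_1$ and $E_3$ hold and that some FIFO solution has makespan below $\Phi$. Mark one fixed level-1 class. Replace each batch that uses a universal trip by one run of size $n$. For any other batch, apply Lemma 9 to its keyed trips to obtain $\varphi$ and sizes $s_i$. The batch has at most $(1+\eta)M_1\sum_is_i$ orders of class $\varphi$, plus one for each single trip. By $E_3$, its number of marked orders exceeds this bound by at most $\eta M_1/(2B)$.

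Replace the batch by runs of sizes $s_i$, which fit within its duration, and drop the excess marked orders. There are at most $B$ batches, so at most $B+\eta M_1/2\le\eta M_1$ marked orders are dropped. Lemma 10 again gives a contradiction. $\square$

### A.2 The Backlog Formula

*Proof of Proposition 4.* Let $D=z-1$, and give each wave volume $1/n$. For a timetable with boundedly many batches, of volumes $x_1,\dots,x_d$, the objective in (1) equals
$$\max_i\Big\{(x_1+\dots+x_i-\beta)^++\sum_{j\ge i}\big(D+\min\{x_j,1\}\big)\Big\} \tag{4}$$
up to $O(1/n)$, uniformly in $D$. With the same error, we may allow any non-negative real volumes that sum to $1+\beta$. Put $D_0=(1-\beta)/3$, so that $2/(1+D_0)=6/(4-\beta)$.

*Lower bound.* Take $D=D_0$. A timetable with more than $2/D_0$ batches has value above 2, so it suffices to show that (4) is at least 2. Suppose first that some $x_i\ge1$, and let $t=x_1+\dots+x_i-\beta$. The later volumes sum to $1-t$, so term $i$ is at least $t+1+(1-t)=2$.

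Otherwise $d\ge2$. If $d\ge3$, the first term is at least $1+\beta+3D_0=2$. If $d=2$, the two terms are at least $x_1+1+2D_0$ and $2+\beta+D_0-x_1$, whose average is 2.

*Upper bound.* We distinguish three ranges of $D$.

- For $D\le D_0$, cut at release times $t_1=((1-2\beta)/3-D)^+$ and $t_2=2t_1+\beta+D\le1$. Every term of (4) is at most
$$t_1+1+\beta+3D=\max\{1+\beta+3D,\ (4+\beta)/3+2D\}.$$
The ratio of this quantity to $1+D$ increases in $D$, and equals $2/(1+D_0)$ at $D_0$.
- For $D_0\le D\le1-\beta$, cut once at time $(1-\beta-D)/2$. Both terms are at most $(3+\beta+3D)/2$. The ratio to $1+D$ is non-increasing, and equals $2/(1+D_0)$ at $D_0$.
- For $D\ge1-\beta$, one batch gives $2+D$. This agrees with the previous bound at $D=1-\beta$, and its ratio to $1+D$ decreases. $\square$

## B Proof from Section 6

*Proof of Theorem 8.* Scale so that $T=1$, and let $D=z-1$. If $z\ge100/49$, one dispatch at the cutoff finishes by $1+z\le1.49z$ whenever $z^*\le z$. We may therefore assume $z<100/49$. Write $P\lesssim P'$ if $P\le P'+o(1)$ with probability $1-o(1)$ as $\epsilon\to0$, uniformly over instances.

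**Concentration.** Let $W$ be the orders in a window of length $x\le1$, let $\pi$ be their intensity measure on types, and put $G(x)=\mathbb Ef(W)$. The Poincaré inequality and the Mecke equation for Poisson processes (Last and Penrose, 2017, Chapters 18 and 4) give the first and third steps of
$$\operatorname{Var}f(W)\le\mathbb E\!\int\! f(a\mid W)^2\,\pi(da)\le\epsilon z\,\mathbb E\!\int\! f(a\mid W)\,\pi(da)=\epsilon z\,\mathbb E\sum_{i\in W}f(i\mid W\setminus i)\le\epsilon z\,G(x).$$
The second and fourth steps use submodularity.

By Lemma 1 and stationarity, $f(W)\le D+x$ with probability at least $1-\epsilon$. Chebyshev's inequality then gives $G(x)\le D+x+o(1)$ and $|f(W)-G(x)|\lesssim0$. After increasing $z$ by $o(1)$, we may assume that
$$\sigma(x):=D+x-G(x)\ge0,\qquad x\in[0,1].$$
The function $G$ is non-decreasing and, by submodularity, concave. Hence $\sigma$ is convex.

**Cases in which FIFO suffices.** If $z\le1.3$, cut at times $1/3-D$ and $2/3-D$. As in Appendix A.2, the makespan is $\lesssim 4/3+2D\le1.49z$. So assume $1.3<z<100/49$, and put
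$$v=1-0.49z\in(0,0.363),\qquad e=z/100 .$$
Then $2v+D=1+2e$ and $1+z-v=1.49z$. A single cut at time $v$ gives makespan
$$\lesssim\ \max\{v+G(v),1\}+G(1-v)=1.49z+(2e-\sigma(v))^+-\sigma(1-v).$$
This suffices unless $\sigma(v)+\sigma(1-v)<2e$. By convexity, we may now assume
$$\sigma(x)\le2e,\qquad v\le x\le1-v. \tag{5}$$

**Choosing an early batch.** At a time $u\le1-v$, let $W=N[0,u]$. Build a simulated day by shifting $W$ to $[1-v-u,1-v]$ and filling the rest of $[0,1]$ with fresh Poisson samples. Let $V$ be the simulated orders released after $1-v$.

The simulated day has the same distribution as the real one, so with probability at least $1-\epsilon$ it has a solution of makespan at most $z$. Let $A$ be the orders of $W$ that leave before $1-v$ in this solution, or $A=\emptyset$ if there is no such solution. Put $R=W\setminus A$. The argument of Lemma 1 gives
$$f(R\cup V)\lesssim D+v,\qquad f(A)+f(R\cup V)\lesssim D+v+u .$$
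Since $f(V)$ is concentrated at $D+v-\sigma(v)$, we obtain
$$f(A)\lesssim u+\sigma(v),\qquad f(R\mid V)\lesssim\sigma(v). \tag{6}$$
The policy dispatches $A$ at time $u$. By (5) and (6), the vehicle returns at a time $\lesssim2u+2e$.

To bound what remains, take $w\ge0$ and $x$ with $u+w\le x\le1$ and $u+v+w\le1$. Let $X=N(u,u+w]$ and $Y=N(u,x]$. By submodularity,
$$\begin{aligned}
f(R\mid Y)\le f(R\mid X)&=f(W\mid X)-f(A\mid R\cup X)\\
&\le f(W\mid X)-f(A\mid R\cup X\cup V)\\
&=f(W\mid X)-f(W\mid X\cup V)+f(R\mid X\cup V)\\
&\le f(W\mid X)-f(W\mid X\cup V)+f(R\mid V).
\end{aligned}$$
The samples $W$, $X$ and $V$ are independent, so each union of them is distributed as a single window. Concentration and (6) give
$$f(N[0,x]\setminus A)\lesssim G(x-u)+\sigma(v)+\big[G(w+u)-G(w)\big]-\big[G(w+v+u)-G(w+v)\big]. \tag{7}$$

**Case 1: $z\le1.69$.** Take $u=v/2-e$, $x=v$ and $w=v-u$. The vehicle is back at a time $\lesssim v$. Once it is back and time $v$ has been reached, it serves $N[0,v]\setminus A$. By (7), this takes
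$$\lesssim\ D+v-\big[G(2v)-G(2v-u)\big].$$
Let $a=2v-u$ and $b=\min\{2v,1-v\}$. Then $b-a=\min\{u,\ 1-2.5v-e\}$. The first term is at least $4e$ because $0.59z\le1$, and the second is at least $4e$ because $1.175z\ge1.5$. By (5),
$$G(2v)-G(a)\ge G(b)-(D+a)=b-a-\sigma(b)\ge2e .$$
The vehicle therefore returns at a time $\lesssim2v+D-2e=1$. The last batch $N(v,1]$ takes $\lesssim z-v$, so the makespan is $\lesssim1+z-v=1.49z$.

**Case 2: $z>1.69$.** Here $v<0.172$ and $e<0.021$. Take $u=0.4$, $x=1$ and $w=v$. Since $2u+2e<1$, the vehicle is back before the cutoff with probability $1-o(1)$. At the cutoff it serves $N\setminus A$. We have $2v+u\le1-v$, so (7) and (5) give
$$f(N\setminus A)\lesssim(z-u)+\sigma(v)+\big[u+\sigma(v)\big]-\big[u-\sigma(2v+u)\big]\le z-0.4+6e\le z-v .$$
The makespan is again $\lesssim1.49z$. $\square$
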